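\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbf}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{How much uniform noise can regularised $k$-means withstand?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularised $k$-means may discard any point at a fixed price. We ask how dense a uniform background of noise its convex relaxations can withstand, and we determine the answer to exponential order in the dimension $d$. Let each cluster have $n$ points, and let $\Delta$ be the mean number of noise points in a ball of radius $\sqrt\lambda$, where $\lambda$ is the regularisation constant. The LP relaxation breaks down at $\Delta\approx n$, and the NP-hard objective itself at $\Delta\approx2^{d/2}n$.

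The SDP relaxation obeys a square law: it breaks down at $\Delta\approx n^2$, as long as $n\le(e/2)^{d/2}$. At this cluster size there is a phase transition. For all larger exponential sizes we find the threshold exponent explicitly, by solving a thin obstacle problem in a strip. Below the threshold the SDP recovers the clusters exactly. Above it, every optimal solution discards every point of every cluster.
\end{abstract}

\section{Introduction}
Clusters often sit in a diffuse background that holds most of the data. A simple way to cope with such a background is to let the clustering algorithm discard points and to charge it for each one. Kushagra, Yu and Ben-David \cite{KYB17} studied this regularised form of $k$-means. They showed that it is NP-hard even for $k=1$, and they gave recovery guarantees for an SDP relaxation and an LP relaxation.

Their guarantees restrict the total number of noise points. For the SDP, the distant noise points must be fewer than the points of the smallest cluster. Their simulations, however, add noise uniformly at random, and for such noise the total number says little. Enlarging the region that the noise occupies adds points without creating anything that looks like a cluster. The relevant quantity is the \emph{density}. At what density does the SDP fail, and how does this compare with the objective that it relaxes?

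We consider $k$ separated clusters of $n$ points each in $\mb R^d$, surrounded by Poisson noise in a large ball. We measure the density by the mean number $\Delta$ of noise points in a ball of radius $\sqrt\lambda$. For $n=e^{\nu d}$ we prove the following thresholds, up to factors $e^{o(d)}$.
\begin{center}
\begin{tabular}{ll}
\hline
Program & Critical value of $\Delta$\\
\hline
LP relaxation & $n$\\
SDP relaxation, $n\le(e/2)^{d/2}$ & $n^2$\\
SDP relaxation, $n>(e/2)^{d/2}$ & $e^{h(\nu)d}$, with $h$ given by Eqn.~\eqref{eq:h}\\
Regularised objective & $2^{d/2}n$\\
\hline
\end{tabular}
\end{center}
The first and last rows follow by counting points in balls. The middle rows are our main result. For $n\le e^{d/18}$ we locate the SDP threshold up to a factor polynomial in $d$, so the square law also applies to clusters of polynomial size.

For every $\nu>0$, the SDP tolerates exponentially more noise than the LP and exponentially less than the objective. In particular, there is a wide range of densities in which the true clustering is the unique optimum of the objective, and yet the SDP labels all of the true clusters as noise.

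\subsection{Related Work}
The $k$-means SDP is due to \cite{PW07}. Its exactness without noise points is studied in \cite{ABC15,IMPV15,CY21}, where the question is how far apart the clusters must be. Other convex programs for clustering with outliers are analysed in \cite{YS16,RSKW19}. Noise that is plentiful but has no dense subsets was considered in \cite{KSB16}, for different algorithms. We know of no earlier density threshold for the programs of \cite{KYB17}.

The square law is analogous to the fact that the vector chromatic number of an Erd\H os--R\'enyi graph is of the order of the square root of its degree \cite{CO05}. The number $(e/2)^{d/2}$ is also the growth rate of the spectral bound for the unit-distance graph of $\mb R^d$ \cite{OV10}. Our estimate for random kernel matrices is a Poisson version of the decoupling arguments of \cite{KRM25,FZ26}.

The closest analytic work is the determination of the Cohn--Elkies sphere-packing exponent in \cite[Ch.~1]{Ope26}. From it we take the use of Mellin transforms in a strip, and of saddle points to prove positivity. The limit of $h(\nu)-\nu$ as $\nu\to\infty$ is their constant in another normalisation. Salmon \cite{Sal26} used a different thin obstacle problem to find the rates of Delsarte's programs. Those programs are deterministic. Our obstacle comes from the fluctuations of a random point set, and it is responsible for both the square law and the transition. We solve the problem by superposing solutions for fixed slits, an idea used for equilibrium measures in \cite{BR99}.

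\section{Preliminaries and definitions}
\subsection{The three programs}
Rescale the data $\mc X=\{x_i\}$ so that $\lambda=1$. Put $D_{ij}=|x_i-x_j|^2$ and $M_{ij}=1-D_{ij}$. The programs of \cite{KYB17} minimise $\tr(DZ)+\langle\mb 1,y\rangle$, where $y=\mb 1-Z\mb 1\ge0$ marks the discarded points. Equivalently, they
\[
\text{maximise }\langle M,Z\rangle\quad\text{subject to}\quad \tr Z=k,\quad Z\mb 1\le\mb 1,\quad Z\ge0,
\]
with one further constraint.
\begin{itemize}
\item \textbf{OPT}: $Z=\sum_{l=1}^k\mb 1_{C_l}\mb 1_{C_l}^T/|C_l|$ for disjoint nonempty sets $C_1,\dots,C_k$.
\item \textbf{SDP}: $Z$ is symmetric and $Z\succeq0$.
\item \textbf{LP}: $Z_{ij}\le Z_{ii}$ for all $i,j$.
\end{itemize}
In OPT, $\tr(DZ)$ is twice the $k$-means cost. So OPT is the regularised objective with penalty $\lambda/2$ per point.

\subsection{The noise model}
Let $\mc X=\mc I\cup\mc N$ with $\mc I=B_1\cup\dots\cup B_k$. Each $B_l$ is an arbitrary set of $n$ points within distance $1/5$ of its mean $\mu_l$, and distinct means are at distance at least $1$. In the units of \cite{KYB17} these are unit balls with separation $5$ and $\lambda=25$, which is inside their range for $\lambda$.

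As with the distant noise of \cite{KYB17}, the noise keeps away from the clusters. Take a Poisson process of intensity $\rho$ in a ball of radius $L$, and let $\mc N$ consist of its points at distance at least $1$ from $\mc I$. The \emph{noise level} is $\Delta=\rho V$, where $V$ is the volume of the unit ball. Throughout, $k$ is fixed, $d\to\infty$, and
\[
d^2\le L\le d^{O(1)},\qquad n\le e^{O(d)},\qquad 1\le\Delta\le e^{O(d)}.
\]
We write ``whp'' for ``with probability tending to one''. Logarithms are natural.

\subsection{Robustness measure}
\begin{definition}
A program \emph{recovers} the clusters if $Z^*=\frac1n\sum_l\mb 1_{B_l}\mb 1_{B_l}^T$ is its unique optimum. It \emph{fails} if $Z^*$ is not optimal. It \emph{collapses} if every optimum has $y_i=1$ for all $x_i\in\mc I$.
\end{definition}
After a collapse, the rounding procedure of \cite{KYB17} puts all of $\mc I$ in the garbage cluster.

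\section{Noise tolerance of the objective and the LP}
A true cluster uses one unit of trace and earns about $n$. We compare this with what a unit of trace can earn on the noise.

\begin{definition}[Gain of the noise]
With all indices ranging over $\mc N$, let
\begin{gather*}
\theta_{\rm OPT}(\mc N)=\max_{S\ne\emptyset}\frac1{|S|}\sum_{i,j\in S}M_{ij},\qquad
\theta_{\rm LP}(\mc N)=\max_i\sum_j(M_{ij})_+,\\
\theta_{\rm SDP}(\mc N)=\max\{\langle M,X\rangle: X\succeq0,\ X\ge0,\ \tr X=1\}.
\end{gather*}
\end{definition}
We abbreviate $\theta_{\rm SDP}$ to $\theta$. None of the gains decreases when points are added.

\begin{lemma}\label{lem:gain}
Each of the three programs recovers the clusters if its gain on $\mc N$ is less than $n/4$, and fails if its gain is more than $n$.
\end{lemma}

\begin{theorem}\label{thm:base}
There are absolute constants $c,C>0$ such that the following hold whp when $n\ge d^2$.
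\begin{enumerate}
\item The LP recovers the clusters if $\Delta\le cn$, and fails if $\Delta\ge Cdn$.
\item OPT recovers the clusters if $\Delta\le c\,2^{d/2}n$, and fails if $\Delta\ge Cd\,2^{d/2}n$.
\end{enumerate}
\end{theorem}
Both are proved in \S\ref{a:gain}.

\section{Noise tolerance of the SDP}
\subsection{The threshold exponent}
For $y\in\mb R$ and $0<p\le1$ define
\[
g(y)=1+\frac12\log\Big(\frac14+\frac{\operatorname{arsinh}^2y}{\pi^2}\Big),\qquad
\kappa(p)=\frac1\pi\int_0^{\pi/2}g\big(\sqrt{p^{-2}-1}\,\sin\phi\big)\,d\phi .
\]
The function $\kappa$ decreases continuously from $+\infty$ to $\nu_0:=\kappa(1)=\frac12\log\frac e2$. Put $p_s=1$ for $0\le s\le\nu_0$ and $p_s=\kappa^{-1}(s)$ for $s>\nu_0$. The threshold exponent is
\begin{equation}\label{eq:h}
h(\nu)=\nu+\int_0^\nu p_s\,ds .
\end{equation}

\begin{lemma}\label{lem:h}
We have $h(\nu)=2\nu$ for $\nu\le\nu_0$. For $\nu>\nu_0$ the function $h$ is strictly concave and $h(\nu)<2\nu$. As $\nu\to\infty$, the difference $h(\nu)-\nu$ increases to $\frac12\log\frac{2e}\pi$, which is less than $\frac12\log2$.
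\end{lemma}

\subsection{Robustness guarantees and their limits}
\begin{theorem}[Square law]\label{thm:square}
If $\Delta\le\min\{n^2/d^5,e^{d/9}\}$, then the SDP recovers the clusters whp. If $\Delta\ge d^8n^2$, then it collapses whp.
\end{theorem}

\begin{theorem}[The threshold at every exponential size]\label{thm:main}
Let $\nu>0$, $n=e^{(\nu+o(1))d}$ and $\Delta=e^{(\omega+o(1))d}$.
\begin{enumerate}
\item If $\omega<h(\nu)$, then the SDP recovers the clusters whp.
\item If $\omega>h(\nu)$, then the SDP collapses whp.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
We estimate $\theta$ with primal and dual matrices whose off-diagonal entries are $f(x_i-x_j)$ for a radial function $f$. On a random point set, such a matrix can be made positive semidefinite with a small diagonal for two reasons. Either $\hat f$ is nonnegative with a small integral, or $\hat f$ is small in $L^2$ and $L^\infty$, with any signs. The best $f$ uses the first reason at low frequencies and the second at high frequencies.

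Under the Mellin transform, these two conditions and the objective correspond to the left edge, the middle line and the right edge of a strip. The middle line acts as a thin obstacle. The solution touches the whole line when $\nu\le\nu_0$, and a gap opens in the contact set when $\nu>\nu_0$. From this one solution we build both the dual certificate and the primal matrix. The complete proofs are in Appendix~\ref{a:proofs}.
\end{proof}

\section{Conclusion}
We determined the density of uniform noise at which the regularised objective and its two relaxations break down. Before rescaling, $\Delta=\rho V\lambda^{d/2}$. So the thresholds also bound the usable regularisation constant from above, in line with the failure at large $\lambda$ seen in the simulations of \cite{KYB17}.

The thresholds belong to these programs and do not reflect computational hardness. In our model, keeping the points that have at least $n$ data points within distance $2/5$ identifies $\mc I$ even at the threshold of OPT, by Eqn.~\eqref{eq:count}. We have not treated noise that enters the clusters, or the subexponential factors in Thm.~\ref{thm:main}.

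\begin{thebibliography}{RSKW19}
\bibitem[ABC+15]{ABC15} P. Awasthi, A. Bandeira, M. Charikar, R. Krishnaswamy, S. Villar and R. Ward. Relax, no need to round: integrality of clustering formulations. arXiv:1408.4045.
\bibitem[BR99]{BR99} V. Buyarov and E. Rakhmanov. Families of equilibrium measures in an external field on the real axis. \emph{Sb. Math.} 190, 1999.
\bibitem[CO05]{CO05} A. Coja-Oghlan. The Lov\'asz number of random graphs. arXiv:math/0306266.
\bibitem[CY21]{CY21} X. Chen and Y. Yang. Cutoff for exact recovery of Gaussian mixture models. arXiv:2001.01194.
\bibitem[FZ26]{FZ26} M. Fernandez V and Y. Zhu. Spectral concentration and recovery in sparse high-dimensional random geometric graphs. arXiv:2607.14304.
\bibitem[GR07]{GR07} I. Gradshteyn and I. Ryzhik. \emph{Table of Integrals, Series, and Products}. 7th ed., 2007.
\bibitem[IMPV15]{IMPV15} T. Iguchi, D. Mixon, J. Peterson and S. Villar. On the tightness of an SDP relaxation of $k$-means. arXiv:1505.04778.
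\bibitem[KRM25]{KRM25} C. Kaushik, J. Romberg and V. Muthukumar. A general technique for approximating high-dimensional empirical kernel matrices. arXiv:2511.03892.
\bibitem[KSB16]{KSB16} S. Kushagra, S. Samadi and S. Ben-David. Finding meaningful cluster structure amidst background noise. \emph{ALT}, 2016.
\bibitem[KYB17]{KYB17} S. Kushagra, Y. Yu and S. Ben-David. Provably noise-robust $k$-means clustering. arXiv:1711.11247.
\bibitem[LV07]{LV07} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30, 2007.
\bibitem[Mak52]{Mak52} E. Makai. On a monotonic property of certain Sturm--Liouville functions. \emph{Acta Math. Acad. Sci. Hungar.} 3, 1952.
\bibitem[Ope26]{Ope26} OpenAI. \emph{Ten Advances in Mathematics and Theoretical Computer Science}. 2026.
\bibitem[OT87]{OT87} T. Ohsawa and K. Takegoshi. On the extension of $L^2$ holomorphic functions. \emph{Math. Z.} 195, 1987.
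\bibitem[OV10]{OV10} F. de Oliveira Filho and F. Vallentin. Fourier analysis, linear programming, and densities of distance avoiding sets in $\mb R^n$. \emph{J. Eur. Math. Soc.} 12, 2010.
\bibitem[PW07]{PW07} J. Peng and Y. Wei. Approximating $k$-means-type clustering via semidefinite programming. \emph{SIAM J. Optim.} 18, 2007.
\bibitem[RSKW19]{RSKW19} N. Rujeerapaiboon, K. Schindler, D. Kuhn and W. Wiesemann. Size matters: cardinality-constrained clustering and outlier detection via conic optimization. arXiv:1705.07837.
\bibitem[Rud99]{Rud99} M. Rudelson. Random vectors in the isotropic position. \emph{J. Funct. Anal.} 164, 1999.
\bibitem[Sal26]{Sal26} A. Salmon. The rate of the Delsarte bound for binary codes and spheres. arXiv:2610.21263.
\bibitem[YS16]{YS16} B. Yan and P. Sarkar. On robustness of kernel clustering. \emph{NeurIPS}, 2016.
\end{thebibliography}

\appendix
\section{Proofs of theorems and lemmas}\label{a:proofs}
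The dimension $d$ is always taken sufficiently large. Positive constants $c,C$ may depend on fixed parameters, but not on $d$. We use $\hat f(\xi)=\int f(x)e^{-2\pi i\langle x,\xi\rangle}dx$.

\subsection{Reduction to the gain of the noise}\label{a:gain}
\begin{proof}[Proof of Lemma~\ref{lem:gain}]
\emph{Recovery by SDP and OPT.} We use a certificate of the kind in \cite{ABC15,KYB17}. Put $\alpha_i=\frac34-2|x_i-\mu_l|^2>0$ on $B_l$ and $\alpha_i=0$ on $\mc N$. Let $Q=\frac n4I+\frac12(\alpha\mb 1^T+\mb 1\alpha^T)-M$. Every feasible $Z$ satisfies
\begin{equation}\label{eq:slack}
\frac{kn}4+\sum_i\alpha_i-\langle M,Z\rangle=\langle Q,Z\rangle+\sum_i\alpha_iy_i .
\end{equation}
The block of $Q$ on $B_l$ is $\frac n4(I-\frac1n\mb 1\mb 1^T)$ minus twice the Gram matrix of the vectors $x_i-\mu_l$. That Gram matrix annihilates $\mb 1$ and has norm at most $n/25$. So the block is positive semidefinite, with kernel spanned by $\mb 1$.

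Between two clusters, $Q_{ij}\ge\frac34-\frac2{25}-\frac{16}{25}>0$. Between $\mc I$ and $\mc N$ we have $M_{ij}\le0$, so $Q_{ij}>0$. The noise block contributes at least $(n/4-\text{gain})\tr Z_{\mc N\mc N}$ to $\langle Q,Z\rangle$. Hence the right side of \eqref{eq:slack} is nonnegative, and it vanishes exactly at $Z^*$.

\emph{Recovery by the LP.} For $x_i\in B_l$ put $\beta_i=\frac1n\sum_{j\in B_l}M_{ij}-\frac14\in[0.67,0.75]$. We have $M_{ij}\ge0.84$ for $x_j\in B_l$, and $M_{ij}\le0.64$ otherwise. Therefore
\[
\sum_jM_{ij}Z_{ij}\le\beta_i+Z_{ii}\sum_{j\in B_l}(M_{ij}-\beta_i)=\beta_i+\frac n4Z_{ii},
\]
with equality exactly when the row agrees with $Z^*$. A noise row earns at most $\theta_{\rm LP}Z_{ii}$, which is less than $\frac n4Z_{ii}$ unless the row is zero. Now sum over the rows.

\emph{Failure.} Each block of $Z^*$ has trace one and earns at most $n$. For OPT, replace one cluster by the set attaining the gain. For the relaxations, the gain is attained by a matrix $X$ of trace one on $\mc N$ that meets the homogeneous constraints. Multiply one block of $Z^*$ by $1-\epsilon$ and add $\epsilon X$, with $\epsilon$ small.
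\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:base}]
Fix $r>0$. The centres of the balls of radius $r$ that meet the window have an $(r/d)$-net of size $e^{O(d\log d)}$. A Poisson variable of mean $m$ is at least $z\ge6m$ with probability at most $2^{-z}$. So whp
\begin{equation}\label{eq:count}
\text{every ball of radius $r$ contains at most $6e\Delta r^d+O(d\log d)$ noise points.}
\end{equation}
If $S$ has mean $\mu$, then $|S|^{-1}\sum_{i,j\in S}M_{ij}=\sum_{x\in S}(1-2|x-\mu|^2)$. Hence $\theta_{\rm OPT}=\max_\mu\sum_{x\in\mc N}(1-2|x-\mu|^2)_+$. Recovery follows from Lemma~\ref{lem:gain} and \eqref{eq:count}, with $r=1/\sqrt2$ for OPT and $r=1$ for the LP.

For failure, work in a ball of radius $d$ inside the window and away from $\mc I$. Whp its concentric ball of radius $(1-1/d)/\sqrt2$ has at least $2^{-d/2}\Delta/8$ points. Each contributes at least $1/d$ to $\theta_{\rm OPT}$. For the LP, Mecke's formula and Markov's inequality show that whp most points of the concentric ball of radius $d-1$ have at least $\Delta/8$ neighbours within distance $1-1/d$. Thus $\theta_{\rm LP}\ge\Delta/(8d)$.
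\end{proof}

Write $\Pi_r$ for a Poisson process of intensity $\rho$ in a ball of radius $r$. Upper bounds on $\theta(\Pi_L)$ apply to $\theta(\mc N)$. Lower bounds will be used through the next lemma.

\begin{lemma}\label{lem:collapse}
If $\theta(\Pi_d)>kn$ whp, then the SDP collapses whp.
\end{lemma}
\begin{proof}
By volume comparison, the window contains at least $(d/3)^d$ disjoint balls of radius $d$, and at most $k3^d$ of them come within distance $1$ of $\mc I$. By Markov's inequality, whp at least half of the others contain noise with $\theta>kn$. Call these balls good. By \eqref{eq:count}, whp every ball of radius $\sqrt2$ contains at most $\Lambda=e^{O(d)}$ data points.

Let $Z$ be optimal. Setting its blocks between $\mc I$ and $\mc N$ to zero preserves optimality and the diagonal, so assume they are zero. Since $Z_{ij}\le(Z_{ii}+Z_{jj})/2$, the entries with $D_{ij}\le2$ sum to at most $k\Lambda$. The other entries have $M_{ij}<-1$, and $\langle M,Z\rangle\ge\langle M,Z^*\rangle\ge0$. So they also sum to at most $k\Lambda$. Thus at most $2k\Lambda$ rows of $Z$ have sum one, and some good ball contains none of the corresponding points.

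Let $X$ attain $\theta$ in that ball, and suppose that $\tau=\tr Z_{\mc I\mc I}>0$. Multiply $Z_{\mc I\mc I}$ by $1-\epsilon$ and add $\epsilon\tau X$. This is feasible for small $\epsilon$. It loses at most $\epsilon\mb 1^TZ_{\mc I\mc I}\mb 1\le\epsilon\tau kn$ and gains more, a contradiction. So the diagonal vanishes on $\mc I$, and by semidefiniteness so do those rows.
\end{proof}

\subsection{From radial functions to matrices}
For a real even function $f$ and points $x_i$, let $A[f]$ have entries $f(x_i-x_j)$ off the diagonal and zeros on it. Put
\[
\|f\|_*=\max\{\sqrt\rho\,\|f\|_2,\ \rho\|\hat f\|_\infty\}.
\]

\begin{lemma}\label{lem:norm}
Let $\|f\|_*\le\tau$ and $f^\flat=\max\{-\tau,\min\{f,\tau\}\}$. Then $\rho\|f-f^\flat\|_1\le\tau$. For the points of $\Pi_d$ or $\Pi_L$, we have $\mb E\|A[f^\flat]\|\le C\tau d\log d$.
\end{lemma}
\begin{proof}
Take $\tau=1$. The first claim follows from $|f-f^\flat|\le f^2$. Replacing $f$ by $f^\flat$, we may thus assume $|f|\le1$, $\rho\|f\|_2^2\le1$ and $\rho\|\hat f\|_\infty\le2$.

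Let $\phi$ be a bounded map into a Hilbert space, and let $x_1,\dots,x_m$ be a Poisson process of intensity at most $\rho$ in a ball. Put $Y=\mb E\|\sum_i\phi(x_i)\otimes\phi(x_i)\|$ and $b=\mb E[\log(2+m)\max_i\|\phi(x_i)\|^2]$. Symmetrisation with an independent copy, Thm.~\ref{thm:tools}(1) and Cauchy--Schwarz give $Y\le\|\rho\int\phi\otimes\phi\|+C\sqrt{bY}$. Hence
\begin{equation}\label{eq:rud}
Y\le2\Big\|\rho\int\phi\otimes\phi\Big\|+Cb .
\end{equation}

Colour the points red or blue by fair coins. The red points $x_i$ and the blue points $x'_j$ form independent Poisson processes. Let $B=(f(x_i-x'_j))_{ij}$. Averaging over the colours gives $\mb E\|A[f]\|\le4\mb E\|B\|$. Let $N=e^{O(d\log d)}$ be the mean number of points.

Condition on the blue points and apply \eqref{eq:rud} to the rows $\phi(x)=(f(x-x'_j))_j$. The operator $\rho\int\phi\otimes\phi$ is at most the Gram matrix of the functions $\sqrt\rho f(\cdot-x'_j)\in L^2(\mb R^d)$. To bound this Gram matrix, apply \eqref{eq:rud} again, with $\phi(x')=\sqrt\rho f(\cdot-x')$. These vectors have norm at most one, and $\rho\int\phi\otimes\phi$ is at most the Fourier multiplier $|\rho\hat f|^2\le4$. So the Gram matrix has expected norm at most $C\log N$.

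Finally, $\mb E\exp\sum_jf(x-x'_j)^2\le\exp(\rho\int(e^{f^2}-1))\le e^2$ for every $x$. Given the $m$ red points, the largest squared row norm of $B$ therefore has mean at most $2+\log(1+m)$. Altogether $\mb E\|B\|^2\le C\log^2N$.
\end{proof}

\begin{lemma}[Dual certificate]\label{lem:dual}
If $\psi$ is even, $\psi(x)\ge1-|x|^2$ almost everywhere, and $\|\psi\|_*\le\tau$ with $\tau\ge1$, then $\theta(\Pi_L)\le d^2\tau$ whp.
\end{lemma}
\begin{proof}
We still have $\psi^\flat\ge1-|x|^2$, so $M\le I+A[\psi^\flat]$ entrywise. Hence $\theta\le1+\|A[\psi^\flat]\|$. Apply Lemma~\ref{lem:norm} and Markov's inequality.
\end{proof}

Call $f$ \emph{$\tau$-admissible} if it is a sum $f_0+f_1+f_2$ of real even functions with
\[
\hat f_0\ge0,\quad \textstyle\int\hat f_0\le\tau,\qquad \rho\|f_1\|_1\le\tau,\qquad \|f_2\|_*\le\tau .
\]
When admissible functions are added, their parameters add.

\begin{lemma}[Primal solution]\label{lem:primal}
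Let $f\ge0$ be radial and $\tau$-admissible. Let $\epsilon\ge0$ and $q(x)=f(x)e^{-\epsilon d|x|^2}(1-|x|^2)$. Suppose that $\rho\int q\ge1$ and $\rho\|q\|_1+\rho\|q\|_2^2\le e^{O(d)}$. Then $\theta(\Pi_d)\ge\rho\int q/(d^2\tau)$ whp.
\end{lemma}
\begin{proof}
Add to $A[f]$ the diagonal entries
\[
f_0(0)+\|A[f_2^\flat]\|+\sum_{j\ne i}\big|(f_1+f_2-f_2^\flat)(x_i-x_j)\big| .
\]
The result is nonnegative. It is positive semidefinite, being the sum of the matrix $(f_0(x_i-x_j))$, the matrix $A[f_2^\flat]+\|A[f_2^\flat]\|I$ and a diagonally dominant matrix. Its entrywise product $X$ with $(e^{-\epsilon d|x_i-x_j|^2})$ keeps both properties. The mean number of points is $N=\Delta d^d$. By Lemma~\ref{lem:norm} and Markov's inequality, $\tr X\le Nd^2\tau/8$ whp.

We have $\langle M,X\rangle\ge\sum_{i\ne j}q(x_i-x_j)$. This sum has mean $N\rho\int q(x)\ell(|x|)dx$, where $\ell(r)$ is the fraction of the ball covered by a translate of it through distance $r$. The function $\ell$ is nonincreasing, $\ell(1)\ge(1-1/d)^d\ge1/4$, and $q$ has the sign of $1-|x|$. So the mean is at least $N\rho\int q/4$. The variance is at most $4N(\rho\|q\|_1)^2+2N\rho\|q\|_2^2=o(N^2)$. By Chebyshev's inequality, $\langle M,X\rangle\ge N\rho\int q/8$ whp.
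\end{proof}

\subsection{The square law}
\begin{proof}[Proof of Thm.~\ref{thm:square}]
\emph{Recovery.} Let $r=1+1/d$ and $a=d/2$. Obtain $\psi$ from $2\cdot\mb 1_{|x|\le r}$ by deleting the frequencies with $2\pi r|\xi|<d/3$. Since $V\le(2\pi e/d)^{d/2}$, this changes the function pointwise by at most $2V^2(d/6\pi)^d\le2(e/3)^d$. So $\psi\ge1-|x|^2$. Also $\rho\|\psi\|_2^2\le4e\Delta$, and
\[
\rho\|\hat\psi\|_\infty\le2e\Delta\sup_{z\ge d/3}|\Omega(z)|,\qquad \Omega(z)=\Gamma(a+1)(2/z)^aJ_a(z).
\]
For $z\ge a$, the bound $|J_a|\le1$ gives $|\Omega(z)|\le C\sqrt d\,(2/e)^a\le e^{-d/18}$. The positive zeros $z_m$ of $J_a$ exceed $a$, and $\Omega(z)=\prod_m(1-z^2/z_m^2)$ with $\sum_m z_m^{-2}=1/(2d+4)$. So $0<\Omega(z)\le e^{-z^2/(2d+4)}\le Ce^{-d/18}$ for $d/3\le z\le a$.

As $\Delta\le e^{d/9}$, we get $\|\psi\|_*\le C\sqrt\Delta$. Lemma~\ref{lem:dual} gives $\theta\le Cd^2\sqrt\Delta<n/4$ whp.

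\emph{Collapse.} Let
\begin{equation}\label{eq:fc}
f_\circ(x)=\Delta^{-1/2}|x|^{-(d-1)/2}\,\mb 1_{|x|\le1}.
\end{equation}
Its Fourier transform is a positive multiple of $\int_0^{2\pi|\xi|}\sqrt z\,J_{a-1}(z)\,dz$, which is nonnegative by Thm.~\ref{thm:tools}(2). Moreover $\rho\|f_\circ\|_2^2=d$. Split $\hat f_\circ$ according to whether $\rho\hat f_\circ>\sqrt d$. By Plancherel's theorem the large part has integral at most $\sqrt d$. So $f_\circ$ is $\sqrt d$-admissible. Finally,
\[
\rho\int f_\circ(x)(1-|x|^2)\,dx=\frac{8d\sqrt\Delta}{(d+1)(d+5)}\ge\frac{\sqrt\Delta}d .
\]
Lemma~\ref{lem:primal} with $\epsilon=0$ gives $\theta(\Pi_d)\ge d^{-7/2}\sqrt\Delta>kn$ whp. Apply Lemma~\ref{lem:collapse}.
\end{proof}

\subsection{The obstacle problem}
\subsubsection*{Mellin coordinates}
Put $U=(2\pi e/d)^{d/2}$, $u=\rho U|x|^d$ and $v=U|\xi|^d/\rho$. On radial functions, $\rho\,dx=(V/U)\,du$ and $d\xi/\rho=(V/U)\,dv$. Here $V/U\le1$ and $V/U\sim(\pi d)^{-1/2}$.

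We work in the strip of $\zeta=\sigma+it$ with $0<\sigma<1$. Its left and right halves are $\sigma<\frac12$ and $\sigma>\frac12$. With $a=d/2$, the formula for the Fourier transform of a power of $|x|$ reads
\begin{equation}\label{eq:pair}
f=\gamma(\zeta)u^{-\zeta}\iff\rho\hat f=v^{\zeta-1},\qquad
\gamma(\zeta)=\Big(\frac ea\Big)^{a(2\zeta-1)}\frac{\Gamma(a\zeta)}{\Gamma(a-a\zeta)} .
\end{equation}
This is an identity of tempered distributions. It may be integrated along a vertical line when both sides converge absolutely. Note that $\gamma(\zeta)\gamma(1-\zeta)=1$. Stirling's formula gives
\[
\gamma=e^{dG+E},\qquad G(\zeta)=\tfrac12\big[\zeta\log\zeta-(1-\zeta)\log(1-\zeta)\big],
\]
where $E$ is analytic, real on $(0,1)$, and bounded uniformly in $d$ on each strip $\eta\le\sigma\le1-\eta$.

We have $G(1-\zeta)=-G(\zeta)$ and $G'=1+\frac12\log(\zeta(1-\zeta))$. On $[0,\frac12]$ the function $G$ is convex and vanishes at both ends. Also $\partial_t\re G=\frac12(\arctan\frac t{1-\sigma}-\arctan\frac t\sigma)$. So on the left half $\re G$ is nonpositive and nonincreasing in $|t|$, and the same holds for $-\re G$ on the right half. On the middle line, $\re G=0$ and $\partial_\sigma\re G=g(\sinh\pi t)$.

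\subsubsection*{The solution}
Fix $\nu>0$ and define $T\ge0$ by $\cosh\pi T=1/p_\nu$. Thus $T>0$ exactly when $\nu>\nu_0$. The \emph{slits} are the rays $\{\frac12+it:|t|\ge T\}$. On each open half of the strip define, with the principal branch,
\[
H_p(\zeta)=\zeta-\frac1\pi\arcsin(p\sin\pi\zeta),\qquad H=\int_0^\nu H_{p_s}\,ds .
\]
Put $(W,F)=(H,H+G)$ on the left half and $(W,F)=(H-G,H)$ on the right half. Then $F=W+G$.

\begin{lemma}\label{lem:obs}
The functions $\re W$ and $\re F$ extend continuously to the strip, and the following hold.
\begin{enumerate}
\item $\nu(2\sigma-1)_+\le\re H\le\nu\sigma$. Both $\re W$ and $\re F$ are at most $\nu\sigma$, vanish on the slits, and are even in $t$ and nonincreasing in $|t|$.
\item $F$ is analytic near $1$, with $F(1)=\nu$ and $F'(1)=h(\nu)$.
\item $\re W$ and $\re F$ are superharmonic in the strip.
\item If $\nu>\nu_0$, then $W$ and $F$ extend analytically to the strip minus the slits. They satisfy $W''>0$ and $F''>0$ on $(0,1)$, and $W>0$ on $(0,\frac12]$.
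\end{enumerate}
\end{lemma}
\begin{proof}
(1) The function $\re H$ is bounded and continuous on the closed strip and harmonic on each half. It equals $0$ at $\sigma=0$ and $\nu$ at $\sigma=1$. On the middle line it equals
\[
m(t)=\frac1\pi\int_0^\nu\arccos\min\{1,p_s\cosh\pi t\}\,ds\in[0,\nu/2].
\]
This is even, nonincreasing in $|t|$, and positive exactly for $|t|<T$. The maximum principle gives the bounds on $\re H$. On any other vertical line, $\re H$ is a constant plus the convolution of $m$ with the Poisson kernel of a half of the strip. That kernel is even and decreasing in $|t|$, so the convolution is even and nonincreasing in $|t|$. The rest follows from the properties of $\re G$.

(2) Near $1$ the $H_p$ are analytic, uniformly in $p$, and $H_p(1)=1$. Also
\[
H_p'=1-\frac{p\cos\pi\zeta}{\sqrt{1-p^2\sin^2\pi\zeta}},\qquad\text{so}\qquad H_p'(1)=1+p .
\]

(3) Write $y=|\sinh\pi t|$ and $b_s=\sqrt{p_s^{-2}-1}$. By the last display, $\partial_\sigma\re H_{p_s}$ jumps across the middle line by
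\[
j_s(y)=\frac{2y}{\sqrt{y^2-b_s^2}}\,\mb 1_{y>b_s}.
\]
The derivative has at worst inverse square root singularities. So the distributional Laplacian of $\re H_{p_s}$ is the measure $j_s\,dt$ on the middle line. The Laplacian of $\re W$ therefore has density $\int_0^\nu j_s(y)\,ds-g(y)$ on that line. We claim that
\begin{equation}\label{eq:abel}
\int_0^\infty j_s(y)\,ds=g(y)\qquad(y>0).
\end{equation}
The range $s\le\nu_0$ contributes $2\nu_0=g(0)$. On the remaining range substitute $b=b_s$. The definition of $\kappa$ gives $\frac{ds}{db}=\frac1\pi\int_0^b\frac{zg'(z)\,dz}{b\sqrt{b^2-z^2}}$. So this range contributes
\[
\frac{2y}\pi\int_0^yzg'(z)\int_z^y\frac{db}{b\sqrt{(b^2-z^2)(y^2-b^2)}}\,dz=g(y)-g(0),
\]
because the inner integral is $\pi/(2yz)$. This proves \eqref{eq:abel}.

Hence the density of the Laplacian is $-\int_\nu^\infty j_s(y)\,ds$. It is nonpositive, and it is zero for $|t|<T$. The function $\re F$ has the same Laplacian.

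(4) By Weyl's lemma, $\re W$ is harmonic on the strip minus the slits, which is simply connected. As $\re W$ is even in $t$, it is the real part of an analytic function that is real on $(0,1)$. This function agrees with $W$ on both halves. The same applies to $F$.

For $\Phi\in\{W,F\}$, the harmonic function $\im\Phi'=-\partial_t\re\Phi$ is nonnegative for $t>0$ and zero for $t=0$. It is not identically zero, since $m$ is not constant on $(0,T)$. Hopf's lemma gives $\Phi''(\sigma)=\partial_t\im\Phi'(\sigma)>0$. Finally, $W=\re H>0$ on $(0,\frac12]$ by the Poisson representation in (1).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:h}]
Only the limit is not immediate from \eqref{eq:h}. We have $\int_0^\infty p_s\,ds=\int_0^1\kappa(p)\,dp$. Write $\kappa(p)=\frac1\pi\int_0^bg(y)(b^2-y^2)^{-1/2}dy$ with $b^2=p^{-2}-1$, and integrate over $p$ first. By Thm.~\ref{thm:tools}(5),
\[
\int_0^1\kappa(p)\,dp=\frac1\pi\int_0^\infty\frac{g(y)}{1+y^2}\,dy=\int_0^\infty\frac{1+\frac12\log(\frac14+t^2)}{\cosh\pi t}\,dt=\frac12\log\frac{2e}\pi .\qedhere
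\]
\end{proof}

\subsection{Tightness of the SDP below the threshold}
\begin{lemma}\label{lem:upper}
Let $\nu>0$, $h=h(\nu)$ and $0<\epsilon<h/3$. If $\rho U\le e^{(h-3\epsilon)d}$, then $\theta(\Pi_L)\le e^{(\nu+\epsilon)d}$ whp.
\end{lemma}
\begin{proof}
By monotonicity assume $\rho U=e^{(h-3\epsilon)d}$. By Lemma~\ref{lem:obs}(2) we can fix $\eta\in(0,\frac18)$ with $\nu-F(1-\eta)\ge\eta(h-\epsilon)$ and $2\eta\nu<\epsilon$.

\emph{An analytic function of prescribed size.} The function $\varphi=\nu-\re F$ is subharmonic. By Lemma~\ref{lem:obs}(1) it is at most the continuous function
\[
\bar\varphi=\nu-\re G\quad(\sigma\le\tfrac12),\qquad \bar\varphi=2\nu(1-\sigma)\quad(\sigma\ge\tfrac12).
\]
Map the strip conformally onto the unit disc, sending $1-\eta$ to $0$, and apply Thm.~\ref{thm:tools}(3) to the weight $2d\varphi$. Pull the resulting function back, multiply by the derivative of the map, and rescale. We obtain $K$, analytic in the strip, with
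\[
K(1-\eta)=e^{d\varphi(1-\eta)}\ge e^{\eta(h-\epsilon)d},\qquad \iint|K|^2e^{-2d\varphi}\,d\sigma\,dt\le C .
\]
Averaging $K(\zeta)$ with $\overline{K(\bar\zeta)}$ makes $K$ real on $(0,1)$. For $\sigma\ge\eta/2$ we have $|\nabla\bar\varphi|\le C+\log(2+|t|)$. The mean value inequality on discs of radius $1/(2d)$ now gives
\begin{equation}\label{eq:K}
|K(\zeta)|\le Cd\,(2+|t|)\,e^{d\bar\varphi(\zeta)}\qquad(\eta\le\sigma\le1-1/d).
\end{equation}

\emph{The certificate.} Let $P(\zeta)=(1-\eta-\zeta)^{-1}(2-\zeta)^{-3}$. Define a real radial function $\psi_0$ by the first formula below. The second follows from \eqref{eq:pair}.
\[
\psi_0=\frac1{2\pi}\int_{\sigma=1/2}KP\,u^{\zeta-1}dt,\qquad \rho\hat\psi_0=\frac1{2\pi}\int_{\sigma=1/2}KP\gamma\,v^{-\zeta}dt .
\]
Plancherel's theorem in the variable $\log u$ gives $\sqrt\rho\|\psi_0\|_2\le Cde^{\nu d}$. Move the second integral to $\sigma=\eta$. Move the first to $\sigma=1-1/d$, across the pole of $P$. The bound \eqref{eq:K} justifies both moves and yields
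\[
|\rho\hat\psi_0|\le Cde^{\nu d}v^{-\eta},\qquad
\psi_0=\frac{K(1-\eta)}{(1+\eta)^3}u^{-\eta}+O(d\,u^{-1/d})\ge\frac12\Big(\frac{e^{2\epsilon}}{|x|}\Big)^{\eta d}-\frac{Cd}{|x|}.
\]
In particular $\psi_0\ge2d^2$ for $|x|\le e^\epsilon$, and $\psi_0\ge-Cd$ elsewhere.

Delete from $\psi_0$ the frequencies with $v<v_0=e^{-2\nu d}$. This changes it pointwise by at most $Cde^{\nu d}v_0^{1-\eta}=o(1)$. Divide the result by $d^2$ and call it $\psi$. Then $\psi\ge1$ for $|x|\le e^\epsilon$ and $\psi\ge-o(1)$ elsewhere, so $\psi\ge1-|x|^2$. Also $\|\psi\|_*\le e^{(1+2\eta)\nu d}$. Apply Lemma~\ref{lem:dual}.
\end{proof}

\subsection{Collapse of the SDP above the threshold}
Fix $\nu>\nu_0$ and $\eta\in(0,\frac18)$, and write $h=h(\nu)<2\nu$. Let $R(\zeta)=(\zeta-\eta)^{-1}(1-\eta-\zeta)^{-1}$. For $\Phi\in\{W,F+E/d\}$, $\eta<\sigma<1-\eta$ and $z\in\mb R$, put
\[
I_\Phi(\sigma,z)=\frac1{2\pi}\int_{\mb R}e^{d\Phi(\zeta)+z\zeta}R(\zeta)\,dt .
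\]
At $\sigma=\frac12$ we use boundary values from the right. The integral is real, and it converges absolutely by Lemma~\ref{lem:obs}(1).

\subsubsection*{Positivity at a saddle point}
\begin{lemma}\label{lem:saddle}
For all large $d$ and every $z\in\mb R$ there is $\sigma\in(\eta,1-\eta)$ with $I_\Phi(\sigma,z)\ge cd^{-1/2}e^{d\Phi(\sigma)+z\sigma}$. The constant $c$ does not depend on $z$.
\end{lemma}
\begin{proof}
Let $\sigma$ minimise $e^{d\Phi(\sigma)+z\sigma}R(\sigma)$, which tends to infinity at both ends of the interval. Put $\alpha=\sigma-\eta$, $\beta=1-\eta-\sigma$ and $\mu=\min\{\alpha,\beta\}$. Then $d\Phi'(\sigma)+z=1/\alpha-1/\beta$. The integrand divided by its value at $t=0$ is therefore $e^{\Psi(t)}\chi(t)$, where
\[
\Psi(t)=d\big(\Phi(\sigma+it)-\Phi(\sigma)-it\Phi'(\sigma)\big),\qquad
\chi(t)=\frac{e^{it/\alpha}}{1+it/\alpha}\cdot\frac{e^{-it/\beta}}{1-it/\beta}.
\]
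Let $b=d\Phi''(\sigma)$. By Lemma~\ref{lem:obs}(4), $cd\le b\le Cd$.

The function $e^{-bt^2/2}\chi(t)$ is the characteristic function of a sum of three independent centred variables: a Gaussian, an exponential and a reflected exponential. This sum has a log-concave density and variance $b+\alpha^{-2}+\beta^{-2}$. By Thm.~\ref{thm:tools}(4),
\[
\int e^{-bt^2/2}\chi(t)\,dt\ge c\min\{d^{-1/2},\mu\}.
\]
For a small fixed $t_0<T$, Taylor's theorem gives $|e^{\Psi}-e^{-bt^2/2}|\le Cd|t|^3e^{-cdt^2}$ on $|t|\le t_0$. For $|t|>t_0$ both exponentials have modulus at most $Ce^{-cd}$, by the monotonicity in Lemma~\ref{lem:obs}(1) and the boundedness of $E$. Since $|\chi|\le\min\{1,\mu/|t|,\mu/t^2\}$,
\[
\int\big|e^{\Psi}-e^{-bt^2/2}\big|\,|\chi|\,dt\le Cd^{-1/2}\min\{d^{-1/2},\mu\}.
\]
So $\int e^\Psi\chi\,dt\ge c\min\{d^{-1/2},\mu\}$. Finally, $R(\sigma)\ge1/\mu\ge1$.
\end{proof}

\subsubsection*{The primal function}
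\begin{lemma}\label{lem:lower}
Let $\nu>\nu_0$ and $0<\epsilon<\nu$. If $\rho U\ge e^{(h+\epsilon)d}$, then $\theta(\Pi_d)\ge e^{(\nu-2\epsilon)d}$ whp.
\end{lemma}
\begin{proof}
By monotonicity assume $\rho U=e^{(h+\epsilon)d}$. Choose $\eta<\min\{\epsilon,\frac18\}$ so small that
\begin{equation}\label{eq:eta}
2\eta(h+\epsilon)<\epsilon(1-e^{-2\epsilon}).
\end{equation}
In particular $2\eta\nu<\epsilon$. By Cauchy's theorem, the functions
\[
S^\pm=v^{-1}I_W(\sigma,\log v),\qquad f^\pm=I_{F+E/d}(\sigma,-\log u)
\]
depend on $\sigma$ only through whether $\sigma\ge\frac12$ (sign $+$) or $\sigma<\frac12$ (sign $-$). By \eqref{eq:pair}, $\rho\widehat{f^+}=S^+$.

Let $\sigma\to\frac12$ from both sides. The two integrands agree for $|t|<T$. On the slits $\re W=\re F=0$. Hence, using Plancherel's theorem for the last bound,
\begin{equation}\label{eq:jump}
|f^+-f^-|\le Cu^{-1/2},\qquad |S^+-S^-|\le Cv^{-1/2},\qquad \int_0^\infty|S^+-S^-|^2dv\le C .
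\end{equation}

\emph{Admissibility.} Let $v\le1$, and take $\sigma$ from Lemma~\ref{lem:saddle}. If $\sigma\ge\frac12$, then $S^+>0$ directly. If $\sigma<\frac12$, then
\[
S^+\ge\big(cd^{-1/2}e^{dW(\sigma)}-C\big)v^{-1/2}>0,
\]
because $W$ has a positive minimum on $[\eta,\frac12]$. So $S^+>0$ for $v\le1$.

The line $\sigma=2\eta$ gives $|S^-|\le Ce^{2\eta\nu d}v^{2\eta-1}$. Together with \eqref{eq:jump}, this bounds $\int_0^1S^+dv$ by $Ce^{2\eta\nu d}$. It gives the same bound on the $L^2(dv)$ and $L^\infty$ norms of $S^+$ on $v>1$. Splitting the frequencies at $v=1$ shows that $f^+$ is $Ce^{2\eta\nu d}$-admissible.

\emph{Nonnegativity.} Lemma~\ref{lem:saddle} and \eqref{eq:jump} give $f^+\ge-Cu^{-1/2}$ everywhere. By convexity $F(\sigma)\ge\nu-h(1-\sigma)$, so
\[
e^{dF(\sigma)}u^{-\sigma}\ge e^{\nu d}u^{-1}(ue^{-hd})^{1-\sigma}.
\]
For $u\ge e^{hd}$ the right side is at least $e^{\nu d}/u$. If $\sigma<\frac12$, it is also at least $e^{(\nu-h/2)d}u^{-1/2}$, which is exponentially larger than the error in \eqref{eq:jump}. Hence
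\begin{equation}\label{eq:tail}
f^+\ge cd^{-1/2}e^{\nu d}/u\qquad(u\ge e^{hd}).
\end{equation}
For $1\le u\le e^{hd}$ we have $e^{-h-\epsilon}\le|x|\le1$. There the function of Eqn.~\eqref{eq:fc} satisfies $f_\circ\ge|x|^{1/2}u^{-1/2}\ge cu^{-1/2}$. So for a large constant $C_1$, the function $f^++C_1f_\circ$ is nonnegative for $u\ge1$. Its negative part $f_1$ has $\rho\|f_1\|_1\le C\int_0^1u^{-1/2}du=2C$. Therefore
\[
f=(f^++C_1f_\circ)_+=f^++C_1f_\circ+f_1
\]
is nonnegative and $Ce^{2\eta\nu d}$-admissible.

\emph{The objective value.} Let $q=fe^{-\epsilon d|x|^2}(1-|x|^2)$. Plancherel's theorem on $\sigma=\frac12$ gives $\rho\|f\|_2^2\le e^{O(d)}$. So $\rho\|q\|_2^2\le e^{O(d)}$, and Cauchy--Schwarz gives $\rho\|q\|_1\le e^{O(d)}$.

On the shell $e^{hd}\le u\le2e^{hd}$ we have $|x|=e^{-\epsilon}+O(1/d)$. Thus \eqref{eq:tail} gives
\[
\rho\int_{|x|\le1}q\ge\exp\big((\nu-\epsilon e^{-2\epsilon}-o(1))d\big).
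\]
For $|x|>1$ we have $f=f^+\le Ce^{\nu d}u^{2\eta-1}$, from the line $\sigma=1-2\eta$. Since $\eta<\epsilon$,
\[
\rho\int_{|x|>1}|q|\le Cd\,e^{(\nu+2\eta(h+\epsilon))d}\int_1^\infty r^{2\eta d+1}e^{-\epsilon dr^2}\,dr\le\exp\big((\nu+2\eta(h+\epsilon)-\epsilon+o(1))d\big).
\]
By \eqref{eq:eta} the second bound is exponentially smaller than the first. So $\rho\int q\ge e^{(\nu-\epsilon)d}$. Apply Lemma~\ref{lem:primal} and use $2\eta\nu<\epsilon$.
\end{proof}

\subsubsection*{Putting it all together}
\begin{proof}[Proof of Thm.~\ref{thm:main}]
We have $\rho U=e^{(\omega+o(1))d}$, and $h$ is continuous and increasing.

If $\omega<h(\nu)$, choose $\nu'\in(0,\nu)$ with $\omega<h(\nu')$. Apply Lemma~\ref{lem:upper} to $\nu'$ with $\epsilon$ small. It gives $\theta(\mc N)\le e^{(\nu'+\epsilon)d}<n/4$ whp. By Lemma~\ref{lem:gain}, the SDP recovers the clusters.

Now let $\omega>h(\nu)$. If $\nu\le\nu_0$, then $\omega>2\nu$ and Thm.~\ref{thm:square} applies. Otherwise choose $\nu'>\nu$ with $\omega>h(\nu')$. Apply Lemma~\ref{lem:lower} to $\nu'$ with $\epsilon$ small. It gives $\theta(\Pi_d)\ge e^{(\nu'-2\epsilon)d}>kn$ whp. By Lemma~\ref{lem:collapse}, the SDP collapses.
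\end{proof}

\section{Technical lemmas}
\begin{theorem}[Quoted results]\label{thm:tools}
The following hold, with $C$ an absolute constant.
\begin{enumerate}
\item \cite{Rud99} For vectors $w_1,\dots,w_m$ in a Hilbert space and independent uniform signs $\varepsilon_i$,
\[
\mb E\Big\|\sum_i\varepsilon_iw_i\otimes w_i\Big\|\le C\sqrt{\log(2+m)}\,\max_i\|w_i\|\,\Big\|\sum_iw_i\otimes w_i\Big\|^{1/2}.
\]
\item \cite{Mak52} For $\alpha>\frac12$, the successive arches of $\sqrt z\,J_\alpha(z)$ have decreasing areas. In particular, $\int_0^r\sqrt z\,J_\alpha(z)\,dz\ge0$ for all $r>0$.
\item \cite{OT87} If $\varphi$ is subharmonic on the unit disc and $\varphi(0)$ is finite, there is an analytic function $K$ on the disc with $K(0)=1$ and $\iint|K|^2e^{-\varphi}\le Ce^{-\varphi(0)}$.
\item \cite[Lemma 5.5]{LV07} A log-concave probability density on $\mb R$ with mean $0$ and variance $1$ is at least $1/8$ at $0$.
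\item \cite[\S4.373]{GR07} For $b\ge0$,
\[
\int_0^\infty\frac{\log(b^2+t^2)}{\cosh\pi t}\,dt=2\log\frac{\sqrt2\,\Gamma(b/2+3/4)}{\Gamma(b/2+1/4)}.
\]
At $b=\frac12$ this equals $\log(2/\pi)$.
\end{enumerate}
\end{theorem}
\end{document}
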